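\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=3.2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CR}{\overline{\mathbb{R}}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}

\title{Evaluating Strategies via Local Minimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Gawlitza and
Monniaux's \emph{Improving Strategies via SMT Solving}. The theorem concerns
abstract semantic equations over template linear constraint domains whose least
solution has no component $+\infty$. It states that strategy improvement finds
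this solution within $|\Sigma|+|\X|$ steps, where $\Sigma$ is the set of
strategies and $\X$ the set of variables, at a cost of $|\X|$ SMT queries and one
linear program per step. The original proof rests on a theory of feasible
solutions. We replace that theory by two observations. By monotonicity, each
approximation is the least post-solution of the current strategy in a
neighborhood of itself. By concavity, a larger finite pre-solution could be
reflected into a slightly smaller post-solution.
\end{abstract}

\section{Introduction}

\paragraph{Motivation}
A template analysis \cite{SSM05} bounds a fixed list of linear forms at selected
points of a program. The best inductive bounds form the least solution of a
system of monotone equations, which plain iteration may never reach. Gawlitza and
Monniaux \cite{GM11,GM12} compute it exactly by strategy improvement. A strategy
picks one program path for each bound. An SMT solver looks for better paths, and
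a linear program evaluates the strategy.

The hard part of the correctness proof is the evaluation. The algorithm needs the
\emph{least} solution of the selected equations above the current approximation,
whereas the linear program returns their \emph{greatest} finite pre-solution. In
general these differ: for the equation $v=\min(v,1)$ and the approximation $0$,
they are $0$ and $1$. One has to show that they agree throughout every run.

\paragraph{Our Contribution}
We prove the main theorem of \cite[Section~6]{GM11} under its original
hypothesis, that no component of the least solution is $+\infty$. The algorithm
and its logical encoding are taken from that article. The new part is the
justification of the evaluation step:
\begin{itemize}
\item
Record for each variable the value it had before its most recent increase. The
current approximation is the least post-solution of the current strategy above
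these values (Lemma~\ref{l:local}). The proof is one induction that uses no
arithmetic.
\item
Suppose that a finite pre-solution lies above the approximation. A small step in
the opposite direction then gives a post-solution that contradicts this
minimality (Lemma~\ref{l:greatest}).
\end{itemize}
We import only two results: the Knaster--Tarski theorem, and the fact that a
feasible bounded linear program attains its optimum.

\paragraph{Related Work}

\subparagraph{Feasibility}
Max-strategy improvement for template domains, including evaluation by linear
programming, is due to Gawlitza and Seidl \cite{GS07,GS11}. The proof in
\cite{GM11} quotes three lemmas on feasible solutions from \cite{GS10}. The full
version of that theory \cite{GS12} is the work closest to ours. It shows that a
fixpoint is the greatest finite pre-solution if it is the least fixpoint above a
\emph{pre-solution} that is smaller in every component \cite[Lemma~6]{GS12}. Such
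a pre-solution need not exist \cite[Example~3]{GS12}. The variables are therefore
split into blocks, ordered by a local dependency relation, and a fixpoint is
called feasible if the criterion holds in each block. Eight lemmas lead to the
maximality of feasible fixpoints, after which one must still show that
improvements preserve feasibility.

We borrow two devices from \cite[Lemmas~2 and~5]{GS12}: joining a pre-solution
with the fixpoint, and applying concavity on a line through the fixpoint. Our
lower bound, however, need not be a pre-solution, and no operator is ever
evaluated at it. This removes the blocks and the dependency relation, as well as
the use of iterated operators and continuity. The work \cite{GS12} also treats
nonlinear operators and the value $+\infty$, which lie outside the theorem proved
here. More recently, Monniaux and Seidl \cite[Lemmas~1 and~2]{MS26} gave short
proofs of termination and minimality. Their minimality lemma assumes that the
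relevant least and greatest solutions coincide, and for bounded affine systems
they take this property from earlier work.

\subparagraph{Local Minimality}
Adj\'e, Gaubert and Goubault \cite{AGG} study locally minimal fixpoints in
connection with min-strategy iteration. They show that such a fixpoint of a
monotone non-expansive map is the least one. Baldan et al.\
\cite[Lemma~3.12]{BEKP} show, again for non-expansive maps, that strictly
profitable switches increase the least fixpoint of a max-strategy.
Lemma~\ref{l:local} can be read as a local counterpart of the latter result that
needs only monotonicity.

\section{Basics}

\paragraph{Notations}
Let $\CR=\R\cup\{-\infty,\infty\}$ and $\sup\emptyset=-\infty$. Given a finite
set $\X$ of variables, we order the \emph{assignments} $\rho:\X\to\CR$ pointwise
and write $\vee$ and $\wedge$ for their pointwise maximum and minimum. By
$\rho<\rho'$ we mean $\rho\le\rho'$ and $\rho\ne\rho'$. For a monotone map $f$ on
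assignments, $\rho$ is a \emph{solution} if $\rho=f(\rho)$, a
\emph{pre-solution} if $\rho\le f(\rho)$, and a \emph{post-solution} if
$f(\rho)\le\rho$.

By the Knaster--Tarski theorem \cite{Tarski}, a monotone self-map $f$ of a
complete lattice has a least solution $\mu f$, which is also its least
post-solution. If $\rho$ is a pre-solution, then $f$ maps the complete lattice of
assignments above $\rho$ into itself. Hence there is a least solution
$\mu_{\ge\rho}f$ above $\rho$, and it lies below every post-solution $w\ge\rho$.

\paragraph{Linear Programming}
A \emph{polyhedron} is the set of real solutions of finitely many non-strict
linear inequalities. A linear function that is bounded above on a non-empty
polyhedron attains its supremum there \cite{Schrijver}.

\paragraph{Statements and Templates}
Statements act on states $x\in\R^n$ and are given by the grammar
\[
  s \;::=\; (x:=Ax+b) \quad\big|\quad (Ax\le b) \quad\big|\quad
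  (s_1;s_2) \quad\big|\quad (s_1\mid s_2).
\]
These are affine assignments, guards, sequences and non-deterministic choices. We
write $x\to_s x'$ if $s$ can lead from $x$ to $x'$. A \emph{path} of $s$ is
obtained by replacing every choice with one of its branches, so $\to_s$ is the
union of the relations of the finitely many paths of $s$.

Fix a template matrix $T\in\R^{m\times n}$ with rows $T_1,\dots,T_m$. The $j$-th
component of the \emph{abstract semantics} of $s$ is
\[
  \sem{s}^\sharp_j(d)=\sup\{T_jx' \mid Tx\le d,\ x\to_s x'\},
  \qquad d\in\CR^m .
\]
It is monotone in $d$, and it equals $-\infty$ if some component of $d$ does.

\paragraph{Abstract Semantic Equations}
A system $\E$ of \emph{abstract semantic equations} has one equation $v=e_v$ for
each $v\in\X$. Each $e_v$ is a maximum $e_1\vee\dots\vee e_r$, $r\ge1$, of
constants from $\CR$ and terms $\sem{s}^\sharp_j(v_1,\dots,v_m)$ with
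$v_1,\dots,v_m\in\X$.\footnote{One may also allow the constant $\infty$ as an
argument, which deletes one row of $Tx\le d$ and affects none of the proofs. The
trivial bounds at the start point of a program can then be substituted away.}
We write $\sem{e}\rho$ for the value of $e$ under $\rho$, and $\sem\E$ for the
monotone map given by $(\sem\E\rho)(v)=\sem{e_v}\rho$. Linear time refers to the
size of $\E$, where each term is written out with its statement and the matrix
$T$, and each number counts as one symbol.

\begin{definition}[Strategies]
An \emph{option} of $e_v$ is one of its constants, or one of its terms with the
statement replaced by one of its paths. A \emph{strategy} $\sigma$ picks an
option $\sigma(v)$ of $e_v$ for each $v\in\X$. It determines the system
$\E(\sigma)$ of equations $v=\sigma(v)$. The set of strategies for $\E$ is
denoted by $\Sigma$.
\end{definition}

\noindent
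Each right-hand side is the maximum of its options. In particular,
$\sem{\E(\sigma)}\le\sem\E$.

\begin{example}
\label{ex:run}
Consider a program that sets $x$ to $0$ and then repeats $s=s_1\mid s_2$, where
$s_1=(0\le x\le 4;\ x:=2x+1)$ and $s_2=(x:=x)$. With $T=(1,-1)^\top$, the bounds
$x\le p$ and $-x\le q$ at the loop head are described by
\[
  p=0\vee\sem{s}^\sharp_1(p,q),\qquad q=0\vee\sem{s}^\sharp_2(p,q).
\]
Each equation has three options. The least solution is $(p,q)=(9,0)$.
\qed
\end{example}

\section{Encoding Right-Hand Sides}

One encoding, essentially that of \cite[Section~4]{GM11}, will supply both the
SMT queries and the linear programs. For statements we put
\begin{align*}
  \Phi_{x:=Ax+b}(x,x') &:\equiv x'=Ax+b,\\
  \Phi_{Ax\le b}(x,x') &:\equiv Ax\le b\wedge x'=x,\\
  \Phi_{s_1;s_2}(x,x') &:\equiv \Phi_{s_1}(x,x'')\wedge\Phi_{s_2}(x'',x'),\\
  \Phi_{s_1\mid s_2}(x,x') &:\equiv
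     (\neg a\wedge\Phi_{s_1}(x,x'))\vee(a\wedge\Phi_{s_2}(x,x')).
\end{align*}
For an expression $e$, an assignment $\rho$ and a real $c$, we put
\[
  \Psi_e(\rho,c):\equiv
  \begin{cases}
    c\le e & \text{if $e$ is a constant},\\
    \bigwedge_i T_ix\le\rho(v_i)\ \wedge\ \Phi_s(x,x')\ \wedge\ c\le T_jx'
      & \text{if } e=\sem{s}^\sharp_j(v_1,\dots,v_m),\\
    (\neg a\wedge\Psi_{e_1}(\rho,c))\vee(a\wedge\Psi_{e_2}(\rho,c))
      & \text{if } e=e_1\vee e_2 .
  \end{cases}
\]
Every state vector and every Boolean $a$ introduced by a rule is a fresh
\emph{auxiliary unknown}. Comparisons with $\pm\infty$ are replaced by their
truth values. The formula $\Psi_e$ is built in linear time, in one pass over $e$.

\begin{lemma}
\label{l:enc}
Let $e$ be a right-hand side.
\begin{enumerate}
\item Each valuation of the Booleans selects an option $g$ of $e$ and reduces
$\Psi_e$ to $\Psi_g$, which is a conjunction of non-strict linear constraints.
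Every option arises in this way.
\item For every option $g$, assignment $\rho$ and $c\in\R$, the formula
$\Psi_g(\rho,c)$ is satisfiable iff $c\le\sem g\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each Boolean keeps one branch of its $\mid$ or $\vee$, and these are the only
sources of disjunctions. This gives the first claim. The second is immediate for
constants. For a term, induction on $s$ shows that $\Phi_s(x,x')$ is satisfiable
for given $x,x'$ iff $x\to_s x'$. So $\sem g\rho$ is the supremum of $T_jx'$ over
the polyhedron defined by the conjuncts of $\Psi_g$ other than $c\le T_jx'$. As
this supremum is attained whenever it is finite, it is at least $c$ iff some
point of the polyhedron satisfies $c\le T_jx'$.
\end{proof}

\section{Establishing Local Minimality}

\paragraph{The Strategy Improvement Algorithm}
As in \cite{GM11}, we give each equation the extra option $-\infty$. This does
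not change $\sem\E$, and $\Sigma$ continues to denote the strategies of the
original system. The algorithm produces strategies $\sigma_k$ and approximations
$\rho_k$. We abbreviate
\[
  f_k:=\sem{\E(\sigma_k)} .
\]
Initially $\sigma_0(v)=-\infty$ and $\rho_0(v)=-\infty$ for all $v$. If $\rho_k$
solves $\E$, the algorithm returns it. Otherwise it performs a \emph{step}. It
chooses any \emph{improvement} $\sigma_{k+1}$, that is, a strategy such that
\begin{enumerate}
\item[(I1)] $f_{k+1}(\rho_k)>\rho_k$, and
\item[(I2)] $f_{k+1}(\rho_k)(v)>f_k(\rho_k)(v)$ whenever
$\sigma_{k+1}(v)\ne\sigma_k(v)$,
\end{enumerate}
and sets $\rho_{k+1}:=\mu_{\ge\rho_k}f_{k+1}$. Thus each $\rho_k$ is a solution
of $f_k$, and $\rho_{k+1}\ge f_{k+1}(\rho_k)>\rho_k$. From now on we fix an
arbitrary run.

\begin{lemma}
\label{l:run}
The following hold for all indices $t\le k$ of the run.
\begin{enumerate}
\item $\rho_k\le\mu\sem\E$.
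\item If $\rho_t(v)=\rho_k(v)$, then $\sigma_t(v)=\sigma_k(v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The assignment $\mu\sem\E$ is a post-solution of every $f_k$, so the first claim
follows by induction. For the second, each change of option strictly raises the
variable: if $\sigma_{i+1}(v)\ne\sigma_i(v)$, then (I2) gives
$\rho_{i+1}(v)\ge f_{i+1}(\rho_i)(v)>\rho_i(v)$.
\end{proof}

\paragraph{Previous Values}
We define the \emph{previous value} of $v$ at time $k$ by
\[
  \ell_k(v):=\sup\{\rho_t(v)\mid t\le k,\ \rho_t(v)<\rho_k(v)\}.
\]
The set is finite, so $\ell_k(v)<\rho_k(v)$ unless both are $-\infty$.

\begin{lemma}[Local Minimality]
\label{l:local}
If $f_k(w)\le w$ and $\ell_k\le w$, then $\rho_k\le w$.
\end{lemma}

\begin{proof}
We show $\rho_t\le w$ for $t=0,\dots,k$. The case $t=0$ is trivial. Assume
$\rho_{t-1}\le w$ and let $u:=\rho_t\wedge w$. By monotonicity,
$f_t(u)\le f_t(\rho_t)=\rho_t$. For each variable $v$ there are two cases.
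\begin{itemize}
\item If $\rho_t(v)<\rho_k(v)$, then
$f_t(u)(v)\le\rho_t(v)\le\ell_k(v)\le w(v)$.
\item If $\rho_t(v)=\rho_k(v)$, then $\sigma_t(v)=\sigma_k(v)$ by
Lemma~\ref{l:run}, and so $f_t(u)(v)=f_k(u)(v)\le f_k(w)(v)\le w(v)$.
\end{itemize}
Hence $f_t(u)\le\rho_t\wedge w=u$. Since $u\ge\rho_{t-1}$ and $\rho_t$ is the
least post-solution of $f_t$ above $\rho_{t-1}$, we obtain $\rho_t\le u\le w$.
\end{proof}

\begin{example}
\label{ex:run2}
In Example~\ref{ex:run}, let $\sigma_1$ select both constants $0$, so that
$\rho_1=(0,0)$. The only improvement switches $p$ to the path $s_1$. It yields
$\rho_2=(9,0)$ and $\ell_2=(0,-\infty)$. The assignment $(-1,0)$ is a
post-solution of $f_2$ below $\rho_2$, so Lemma~\ref{l:local} needs the
hypothesis $\ell_k\le w$. Note that $\ell_2$ is not a pre-solution, since
$f_2(\ell_2)=(-\infty,0)$.
\qed
\end{example}

\section{Evaluating and Counting Strategies}

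Throughout this section we assume that $\mu\sem\E(v)<\infty$ for all $v\in\X$. By
Lemma~\ref{l:run}, no $\rho_k$ takes the value $\infty$.

\paragraph{Active Variables}
Let $\X_k$ be the set of variables $v$ for which $\sigma_k(v)$ is not the
constant $-\infty$. We call them \emph{active}. By Lemma~\ref{l:run} with $t=0$,
they are exactly the variables with $\rho_k(v)>-\infty$. Hence
$\X_k\subseteq\X_{k+1}$. Moreover, the option selected for an active variable
mentions only active variables, since otherwise its value at $\rho_k$ would be
$-\infty$.

We regard a vector $y\in\R^{\X_k}$ as an assignment that is $-\infty$ outside
$\X_k$. In this sense $\rho_k\in\R^{\X_k}$. For $v\in\X_k$, Lemma~\ref{l:enc}
shows that
\[
  H_v:=\{(y,c)\in\R^{\X_k}\times\R \mid c\le f_k(y)(v)\}
\]
is a projection of the polyhedron defined by $\Psi_{\sigma_k(v)}(y,c)$. In
particular, $H_v$ is convex.

\begin{lemma}[Reflection]
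\label{l:greatest}
The assignment $\rho_k$ is the greatest pre-solution of $f_k$ in $\R^{\X_k}$.
\end{lemma}

\begin{proof}
Let $y\in\R^{\X_k}$ be a pre-solution. By monotonicity so is $y\vee\rho_k$, and
we may therefore assume $y\ge\rho_k$. Define $w\in\R^{\X_k}$ by
\[
  w:=\rho_k-\varepsilon(y-\rho_k),
  \qquad\text{so that}\qquad
  \rho_k=\frac{w+\varepsilon y}{1+\varepsilon}.
\]
Since $\ell_k(v)<\rho_k(v)$ for all active $v$, we can choose $\varepsilon>0$ so
small that $\ell_k\le w$.

We claim that $f_k(w)\le w$. Otherwise there are a variable $v$, necessarily
active, and a real $c$ with $w(v)<c\le f_k(w)(v)$. Both $(w,c)$ and $(y,y(v))$
then lie in the convex set $H_v$, which gives the contradiction
\[
  \rho_k(v)=f_k(\rho_k)(v)
  \ \ge\ \frac{c+\varepsilon y(v)}{1+\varepsilon}
  \ >\ \frac{w(v)+\varepsilon y(v)}{1+\varepsilon}=\rho_k(v).
\]
Lemma~\ref{l:local} now yields $\rho_k\le w$, that is, $y\le\rho_k$.
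\end{proof}

\paragraph{The Linear Program}
Consider the problem
\begin{equation}
\label{eq:lp}
  \text{maximize}\quad\sum_{v\in\X_k}y(v)
  \qquad\text{subject to}\qquad
  \bigwedge_{v\in\X_k}\Psi_{\sigma_k(v)}\bigl(y,\,y(v)\bigr).
\end{equation}
Its unknowns are $y\in\R^{\X_k}$ and a separate set of auxiliary unknowns for
each $v$. It is a linear program, and it is built from $\sigma_k$ in linear time.
By Lemma~\ref{l:enc}, the $y$-parts of its feasible points are exactly the
pre-solutions of $f_k$ in $\R^{\X_k}$. By Lemma~\ref{l:greatest}, it therefore
has an optimal point, and every optimal point has $y=\rho_k$.

\begin{example}
For the strategy $\sigma_2$ of Example~\ref{ex:run2}, eliminating all states but
the first turns \eqref{eq:lp} into the problem of maximizing $p+q$ subject to
\[
  x\le p,\qquad -x\le q,\qquad 0\le x\le4,\qquad p\le 2x+1,\qquad q\le0 .
\]
The optimum is $(p,q)=(9,0)$, attained with $x=4$. Condition (I2) matters here.
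At $\rho_1$, the path $s_2$ ties with the constant $0$ in the equation for $q$.
Had we also made this switch, $(9,q)$ would be a pre-solution for every $q\ge0$.
\qed
\end{example}

\paragraph{Termination}
Lemma~\ref{l:greatest} also prevents strategies from recurring.

\begin{lemma}
\label{l:count}
The run has fewer than $|\Sigma|+|\X|$ steps.
\end{lemma}

\begin{proof}
Suppose the run reaches index $N$. For each $k\le N$, choose a strategy
$\tau_k\in\Sigma$ that agrees with $\sigma_k$ on $\X_k$. Let $K$ be the set of
indices $k<N$ with $\X_{k+1}=\X_k$. The active set grows at most $|\X|$ times, so
$N\le|K|+|\X|$.

Suppose that $\tau_k=\tau_t$ with $k\in K$ and $k<t\le N$. Then $\sigma_t$ and
$\sigma_k$ select the same options on $\X_k$, and these mention only variables of
$\X_k$. The restriction of $\rho_t$ to $\X_k$ is therefore a solution of $f_k$.
By Lemma~\ref{l:greatest}, we get $\rho_{k+1}\le\rho_t\le\rho_k$ on
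$\X_k=\X_{k+1}$, which contradicts $\rho_{k+1}>\rho_k$. Hence the $\tau_k$ with
$k\in K\cup\{N\}$ are pairwise distinct, and $|K|<|\Sigma|$.
\end{proof}

\noindent
We can now assemble the result of Gawlitza and Monniaux.

\begin{theorem}[\cite{GM11}]
Let $\E$ be a system of abstract semantic equations with $\mu\sem\E(v)<\infty$
for all $v\in\X$. Whichever improvements are chosen, the strategy improvement
algorithm returns $\mu\sem\E$ after fewer than $|\Sigma|+|\X|$ steps. A step,
together with the termination test before it, can be carried out by solving
\begin{enumerate}
\item $|\X|$ satisfiability problems modulo real linear arithmetic, and
\item one linear program.
\end{enumerate}
Each of these problems can be constructed in linear time.
\end{theorem}

\begin{proof}
Given $\rho_k$, we solve for each $v\in\X$ the formula
\[
  \Psi_{e_v}(\rho_k,c)\ \wedge\ c>\rho_k(v),
\]
with $c$ as a further real unknown. By Lemma~\ref{l:enc}, it is satisfiable iff
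$e_v$ has an option $g$ with $\sem g\rho_k>\rho_k(v)$, and the Booleans of any
model select such an option. Since $\rho_k=f_k(\rho_k)\le\sem\E\rho_k$, all these
formulas are unsatisfiable iff $\rho_k$ solves $\E$. If some are satisfiable, we
adopt the options found and keep the others. The resulting strategy
$\sigma_{k+1}$ satisfies (I1) and (I2), and the linear program \eqref{eq:lp} for
$\sigma_{k+1}$ yields $\rho_{k+1}$.

Lemma~\ref{l:count} bounds the number of steps. The returned assignment solves
$\E$ and lies below $\mu\sem\E$ by Lemma~\ref{l:run}, so it equals $\mu\sem\E$.
\end{proof}

\section{Conclusion}

For systems whose least solution has no component $+\infty$, we have derived the
correctness and the cost of SMT-based strategy improvement from one property of
its runs: a variable that keeps its value also keeps its option. Monotonicity
turns this into local minimality, and reflection turns local minimality into the
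maximality that the linear program needs.

Lemma~\ref{l:local} uses nothing about the options except that they are monotone.
Lemma~\ref{l:greatest} applies concavity only to the comparable points
$w\le\rho_k\le y$. The same two steps may therefore also shorten the analysis of
the order-concave systems of \cite{GS12}.

\end{document}
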